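# Lower and Upper Bounds for Approximately Optimal Gene Ordering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost of a gene ordering for a fitness function on $n$ bits is the sum of the defining lengths of its Walsh terms, weighted by their squared coefficients. This paper bounds the number of black box evaluations needed to find an ordering of low cost. The only assumption on the function is that its fourth moment is at most one, so its interactions may be of any order and number. The main result is a randomized algorithm that comes within a factor $\log^{O(1)}(n/\varepsilon)$ of the optimum, plus $\varepsilon n$, using $n\cdot(\varepsilon^{-1}\log n)^{O(1)}$ evaluations. For small constant $\varepsilon$, this count is optimal up to a polylogarithmic factor. The algorithm is adaptive and perturbs large groups of bits. Both features are necessary: for such $\varepsilon$, nonadaptive algorithms, and algorithms that perturb at most $n^{1/3}$ bits of random strings, need $2^{n^{1/4}}$ evaluations. With a number of evaluations polynomial in $n/\varepsilon$, the factor improves to $O(\log n)$.**

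***Index Terms*—Black box scenario, defining length, gene reordering, group perturbation, linkage learning, Walsh analysis.**

## I. Introduction

### A. Linkage and Gene Ordering

One-point crossover tends to separate genes that are far apart on the chromosome. Holland [2] therefore wanted interacting genes to be placed close together, and he used inversion to search for such placements. Static reordering [3] and the linkage learning genetic algorithm [4] have the same aim.

The rigorous theory has concentrated on an intermediate task, which is to list all the interactions. Choi, Jung, and Moon [1] proved lower and upper bounds for this task on $k$-bounded functions, that is, sums of subfunctions of at most $k$ bits. They also proposed perturbing groups of bits as a route to better algorithms.

Their lower bound shows that listing is expensive when interactions are numerous. Without boundedness, the list can have exponential length. An ordering, however, takes only $O(n\log n)$ bits to write down. We show that group perturbations can find a good ordering directly, with no boundedness assumption.

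### B. Gene Ordering in the Black Box Scenario

We write strings as elements $z$ of $\{-1,1\}^n$. Every real function on strings has a Walsh expansion $f=\sum_{H\subseteq[n]}\hat f(H)\psi_H$, where $\psi_H(z)=\prod_{u\in H}z_u$. For nonempty $H$, let $w(H)=\hat f(H)^2$. These weights sum to the variance of $f$. For $x\in\mathbb R^n$, define

$$L(x)=\sum_{H\ne\emptyset}w(H)\Big(\max_{u\in H}x_u-\min_{u\in H}x_u\Big).$$

An *ordering* is a bijection $\sigma:[n]\to[n]$, viewed as the vector of gene positions. For $x=\sigma$, the expression in parentheses is the *defining length* of $H$. The *cost* of $\sigma$ is $L(\sigma)$, and $\mathrm{OPT}$ is the minimum cost. Section VI recalls that the cost measures the disruption caused by one-point crossover.

An ordering is *$(\alpha,\varepsilon)$-tight* if

$$L(\sigma)\le\alpha\cdot\mathrm{OPT}+\varepsilon n .$$

To fix the scale, we call $f$ *normalized* if $\mathbb E f(z)^4\le1$ for uniform $z$. This includes every function with values in $[-1,1]$.

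An algorithm sees $f$ only through evaluations. A *round* is a batch of evaluations chosen from earlier answers, and a *nonadaptive* algorithm has one round. Running times count operations on real numbers.

### C. Contributions: Lower Bounds

Call an algorithm *local* if it draws independent uniform base strings, no more than its evaluation budget, and evaluates only strings within Hamming distance $n^{1/3}$ of a base string. It may be adaptive. The linkage discovery algorithm analyzed in [1] is local when $k\le n^{1/3}$.

*Theorem 1:* Let $n$ be sufficiently large, $2\le\alpha\le n^{1/20}$, and $\varepsilon\le10^{-3}$. Suppose that an algorithm finds an $(\alpha,\varepsilon)$-tight ordering of every normalized function with probability at least $2/3$.

a) It needs $\Omega(n/\log\alpha)$ evaluations.

b) If it is nonadaptive or local, it needs more than $2^{n^{1/4}}$ evaluations.

### D. Contributions: Upper Bounds

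Let $n\ge2$, $0<\varepsilon\le1/2$, and $\Lambda=\ln(n/\varepsilon)$. The following is our main result.

*Theorem 2:* There is a randomized algorithm that, for every normalized function, finds an $(O(\Lambda^{14}),\varepsilon)$-tight ordering with probability at least $2/3$. It makes $n(\Lambda/\varepsilon)^{O(1)}$ evaluations in $(\Lambda/\varepsilon)^{O(1)}$ rounds, and its time is polynomial in $n/\varepsilon$.

For constant $\varepsilon\le10^{-3}$, the complexity of achieving this guarantee is therefore $n$, up to polylogarithmic factors. It rises to more than $2^{n^{1/4}}$ for nonadaptive or local algorithms. A larger polynomial budget gives a better ratio.

*Theorem 3:* There is a randomized algorithm that, for every normalized function, finds an $(O(\log n),\varepsilon)$-tight ordering with probability at least $2/3$. Its time and its number of evaluations are polynomial in $n/\varepsilon$.

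### E. Organization

Section II discusses earlier results and the techniques we borrow. Sections III, IV, and V prove Theorems 1, 2, and 3, respectively. Section VI comments on the objective, and Section VII lists open questions. The Appendix constructs the sampling procedure used in Section IV.

## II. Previous Works

### A. Discovering and Decomposing Linkage

Heckendorn and Wright [5] gave the bottom-up algorithm studied in [1]. For constant $k$ and $m$ terms, Choi, Jung, and Kim [6] recovered the Walsh coefficients with $O(m\log n)$ evaluations. Bshouty and Mazzawi [7] reached $O(m\log n/\log m)$, matching the lower bound of [1]. Recent work of Erginbas *et al.* [8] handles large degree, but still requires a sparse polynomial. Streeter [9] found nonoverlapping blocks of bounded size with $O(n\log n)$ evaluations. Ordering variables from an estimated interaction graph has been studied experimentally [10].

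The closest work is that of Bogdanov and Wang [11], who used the same weights and the same fourth moment condition. They found a bipartition of the variables, not necessarily balanced, whose lost variance is within $\varepsilon$ of the minimum, in time $\tilde O(n^5/\varepsilon^2)$. Their method based on pairwise tests uses about $n^2$ evaluations and has a polynomial approximation ratio. They did not treat orderings. We know of no earlier guarantee of the kind in Theorem 2 or 3 for functions of unbounded order.

### B. Linear Arrangement

For an explicitly given graph, minimizing $L$ is the minimum linear arrangement problem. Spreading metrics [14] give ratio $O(\log n)$ [15], and semidefinite programming gives $O(\sqrt{\log n}\log\log n)$ [16], [17]. In our setting the hypergraph is hidden and may be exponentially large.

Its cut function is symmetric and submodular, and its values can be estimated. These facts alone do not yield good balanced cuts. Svitkina and Fleischer [12] showed that polynomially many value queries to a general symmetric submodular function cannot achieve ratio $o(\sqrt{n/\log n})$. See [13] for ordering with submodular costs.

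### C. Techniques Used

The outer loop of Section IV adapts the cut-matching game of Khandekar, Rao, and Vazirani [18]. Its amplification step is related to the noisy power method [19]. Descent on a soft maximum follows Sherman [20], and the telescoping in the Appendix is that of multilevel Monte Carlo [21]. Section V uses Sobol's identity [22] and the random decomposition of [23]. Lemma 1 is a version of the dual polynomial for OR [24], read as a pair of indistinguishable distributions as in [25]. Standard facts about sub-Gaussian variables are in [26].

The new ingredients are a way to multiply by a hidden graph of defining positions with nearly linearly many evaluations, and a way to play the game using only such noisy products.

## III. Lower Bounds for Gene Ordering

In this section, $q=\lceil100\alpha\rceil$.

*Proof of Theorem 1 a):* As in [1], we apply Yao's principle and count outputs. Choose uniformly random disjoint sets $B_1,\dots,B_q$ of size $b=\lfloor n/q\rfloor$, and let

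$$f=\frac1{2\sqrt q}\sum_j\psi_{B_j}.$$

This function is normalized, takes $q+1$ values, and has $\mathrm{OPT}\le n/(4q)$. In a tight ordering, the mean defining length of the sets is at most $(\alpha/q+4\varepsilon)n\le n/20$. Thus $\lceil q/2\rceil$ of them have defining length at most $n/10$.

Fix an ordering. There are at most $(2n)^q$ choices for the indices of those sets and their leftmost positions. Given one choice, reveal the elements of the sets one at a time. At least $0.4n$ genes remain at each step, so each element lands in its prescribed window with conditional probability at most $1/2$. The ordering is therefore tight with probability at most $(2n)^q2^{-qb/2}=2^{-\Omega(n)}$.

A deterministic algorithm with $Q$ evaluations has at most $(q+1)^Q$ outputs. Hence $Q=\Omega(n/\log q)$. □

*Lemma 1:* Let $7qt^2\le b$. There are permutation-invariant distributions $\mu_0,\mu_1$ on the subsets $J$ of a $b$-element set such that the following hold.

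a) $J\ne\emptyset$ has probability one under $\mu_1$, and at most $1/q$ under $\mu_0$.

b) If $|T|\le t$, then $\mathbb E(-1)^{|J\cap T|}$ is the same under both.

*Proof:* Take the $t+2$ nodes $0$, $1$, and $7qi^2$ for $1\le i\le t$. The divided difference weights $\gamma(j)=1/\prod_{j'\ne j}(j-j')$ alternate in sign and annihilate all polynomials of degree at most $t$. Normalizing the two sign classes gives two distributions on sizes with the same first $t$ moments. Let $\mu_0$ use the class containing $0$, and let $\mu_1$ use the class containing $1$. Given the size, choose $J$ uniformly.

The conditional mean of $(-1)^{|J\cap T|}$ is a polynomial of degree at most $|T|$ in the size, which gives b). Direct calculation shows that

$$\frac{|\gamma(7qi^2)|}{|\gamma(0)|}=\frac{2(t!)^2}{(7qi^2-1)(t-i)!(t+i)!}\le\frac1{3qi^2}.$$

Summing over $i$ gives a). □

*Proof of Theorem 1 b):* Choose $q^2$ random disjoint *cells* of size $b=\lfloor n/q^2\rfloor$, and arrange them in a $q\times q$ grid. Put $t=\lfloor\sqrt{b/(7q)}\rfloor$. Then $t=\Omega(n^{0.425})$ and $tb/n=\Omega(n^{0.325})$.

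We define two *worlds*. World 1 favors rows, and world 2 favors columns. In world $i$, draw a set $H$ as follows.

1. Choose "row" or "column" by a fair coin.
2. Choose a uniform ordered pair of distinct cells in a common line of that direction.
3. Let $A$ be a uniform subset of the first cell.
4. Draw $J$ inside the second cell, from $\mu_1$ if the direction is the favored one and from $\mu_0$ otherwise. Put $H=A\cup J$.

Let $p_i$ be the law of $H$, and note that $p_i(H)\le2^{-b}$. With independent standard Gaussians $g_H$, set

$$f=\tfrac15\sum_H\sqrt{p_i(H)}\,g_H\psi_H .$$

The expected fourth moment is $3/625$, so $f$ is normalized with probability at least $0.99$.

*The worlds are indistinguishable.* If two strings differ on the set $T$, the covariance of their values is $\frac1{25}\mathbb E(-1)^{|H\cap T|}$. This is zero in both worlds when $T$ meets every cell. By Lemma 1, it is equal in both worlds when $|T|\le t$.

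Let the budget be $Q\le2^{n^{1/4}}$. For a nonadaptive algorithm, some pair of queries falls outside these two cases with probability at most $Q^2q^2e^{-tb/n}=o(1)$.

For a local algorithm, strings near the same base differ in at most $2n^{1/3}\le t$ positions. Except with probability $Q^2q^2e^{-b/8}=o(1)$, any two bases differ in at least $b/4>2n^{1/3}$ positions of every cell. Then all pairs of permitted strings fall into the two cases.

A centered Gaussian vector is determined by its covariances. Hence, for both kinds of algorithms, the joint laws of the grid and the output in the two worlds are at total variation distance $o(1)$.

*No ordering serves both worlds.* Let $\bar L_i(\sigma)$ be the mean defining length under $p_i$, where the empty set has length zero. Choose genes $u,v$ uniformly from the grid, conditioned on lying in different rows and different columns. Then

$$\mathbb E|\sigma(u)-\sigma(v)|\ge(1/3-2/q-o(1))n .$$

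Choose $u'$ uniformly from the cell in the row of $u$ and the column of $v$. In world 1, with probability $1/2-o(1)$, the direction is "row" and $A,J$ are nonempty. Uniform elements of $A$ and $J$ are then distributed as $(u,u')$. The same holds for world 2 and $(u',v)$. The triangle inequality now gives, for every $\sigma$,

$$\bar L_1(\sigma)+\bar L_2(\sigma)\ge n/8. \tag{1}$$

Laying out the favored lines one after another gives $\bar L_i\le2n/q$. By Bernstein's inequality for weighted squares of Gaussians, $|25L(\sigma)-\bar L_i(\sigma)|\le1$ except with probability $2\exp(-\Omega(2^b/n^2))$. This permits a union bound over all orderings. A tight ordering in world $i$ consequently satisfies

$$\bar L_i(\sigma)\le\alpha(2n/q+1)+25\varepsilon n+1<n/16 .$$

The algorithm achieves this with probability at least $0.65$ in each world. The two events are disjoint by (1), which contradicts indistinguishability. □

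## IV. Upper Bound for Gene Ordering

The main task is to find a vector $x$ whose coordinates are spread out and for which $L(x)$ is small. Thresholding such a vector splits the genes, and recursion orders them.

The search starts from a Gaussian vector. Each attempt either finds a suitable $x$ or produces an averaging matrix that shrinks the current random vector. Once the vector has shrunk, we double it. All the averaging matrices nearly fix the position vector of a good ordering, so the component in that direction keeps doubling. This cannot last for more than $O(\log n)$ phases.

### A. Conventions

Until the last step of this section, assume that $|f|\le1$. We allow noisy evaluations: each returns an independent value in $[-1,1]$ with mean $f(z)$. The statements remain valid, with the same $\Lambda$, for functions of fewer bits.

A number is *moderate* if it is at most $(\Lambda/\varepsilon)^{O(1)}$. A procedure is *cheap* if it uses $n$ times a moderate number of evaluations, a moderate number of rounds, and polynomial time. The parameters $\beta,1/\lambda,1/\eta,1/\delta$ below are moderate and at least one.

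A quantity is *negligible* if it can be made at most $e^{-C\Lambda}$, for any desired constant $C$, by increasing constant factors in the algorithm. Only $e^{O(\Lambda)}$ events of negligible probability arise, so their union is negligible. We may thus analyze an *ideal execution*, in which any estimate that misses its stated accuracy is replaced by the true value.

For $y\in\mathbb R^n$ with mean coordinate $\bar y$, write

$$\|y\|^2=\frac1n\sum_uy_u^2,\qquad \operatorname{var}(y)=\|y-\bar y\mathbf 1\|^2,\qquad |y|_1=\sum_u|y_u| .$$

Inequalities between vectors or matrices are entrywise.

### B. A Graph of Defining Positions

Given $x$, put $p_u=e^{\beta x_u}$ and $q_u=e^{-\beta x_u}$. Let $p(H)$ and $q(H)$ be their sums over $H$. Define

$$L_\beta(x)=\frac1\beta\sum_Hw(H)\ln\big(p(H)q(H)\big).$$

Define the matrix $M=M(x)$ by $M_{uu}=0$ and

$$M_{uv}=\sum_{H\supseteq\{u,v\}}w(H)\frac{p_uq_v}{p(H)q(H)}\qquad(u\ne v).$$

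In effect, each $H$ is replaced by an arc from a nearly highest gene to a nearly lowest one.

*Lemma 2:*

a) $M(-x)=M(x)^{\mathsf T}$, $\sum M_{uv}\le1$, and $\sum M_{uv}|s_u-s_v|\le L(s)$ for every $s\in\mathbb R^n$.

b) $L\le L_\beta$ and $L_\beta(0)\le2\Lambda/\beta$. Clipping $x$ to $[-1,1]^n$ does not increase $L_\beta$.

c) $\nabla L_\beta(x)=M\mathbf 1-M^{\mathsf T}\mathbf 1$ and $x\cdot\nabla L_\beta(x)\ge0$.

d) $L_\beta(x+h)\le L_\beta(x)+h\cdot\nabla L_\beta(x)+\beta\|h\|_\infty^2$.

*Proof:* Each $H$ distributes at most $w(H)$ over pairs inside $H$, which gives a). The two inequalities in b) and the gradient formula follow from the definitions. The identity

$$p(H)q(H)=\sum_{u,v\in H}\cosh\big(\beta(x_u-x_v)\big)$$

shows that $L_\beta$ is nondecreasing in the distances $|x_u-x_v|$. This gives the rest of b) and c). The second derivative of $\beta^{-1}\ln p(H)$ along $h$ is $\beta$ times a variance of coordinates of $h$. The same holds for $q(H)$, and d) follows. □

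We cannot afford to estimate the entries of $M$. The next lemma, proved in the Appendix, lets us multiply by it.

*Lemma 3:* Given $x\in[-1,1]^n$, a precision $\delta$, and a moderate bound on arguments, one can cheaply build a random *multiplier*. It determines a matrix $\hat M$, unknown to the algorithm, and numbers $\nu_u>0$. For every fixed $y\in\mathbb R^n$,

$$\mathbb E\big((\hat M-M)y\big)_u^2\le\frac{\delta^2}n\sum_vM_{uv}y_v^2,\qquad \mathbb E\nu_u^2\le\frac{\delta^2}n\Big((M\mathbf 1)_u+\frac1n\Big). \tag{2}$$

A *call* with argument $y$ is cheap and returns $\hat My+e$. Conditioned on the multiplier and everything preceding the call, $e$ has mean zero. For all $\theta$, with $\nu(\theta)=\sum_u\nu_u^2\theta_u^2$, it conditionally satisfies

$$\mathbb E\exp(\theta\cdot e)\le\exp\nu(\theta),\qquad \nu(\theta)\le\mathbb E(\theta\cdot e)^2\le2\nu(\theta). \tag{3}$$

These statements are exact for an ideal multiplier, which accepts every argument. The real one can be coupled with it so that the constructions disagree with negligible probability. The same holds for each call whose argument is independent of the multiplier and obeys the bound in every coordinate.

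The ideal execution uses ideal multipliers. It is essential that all calls to one multiplier share the same $\hat M$.

*Corollary 1:* Up to a negligible failure probability, one can cheaply compute $o\ge M\mathbf 1$ and $o'\ge M^{\mathsf T}\mathbf 1$ with $|o-M\mathbf 1|_1\le\eta$ and $|o'-M^{\mathsf T}\mathbf 1|_1\le\eta$.

*Proof:* Call a new multiplier with $y=\mathbf 1$. By (2), (3), and Chebyshev's inequality, coordinate $u$ has error at most $3\delta((M\mathbf 1)_u+1/n)$ with probability at least $2/3$. Take the median of $O(\Lambda)$ repetitions, add $3\delta/n$, and divide by $1-3\delta$. For $\delta=\eta/20$, this gives $o$. Using $-x$ gives $o'$. □

### C. Averaging Along a Flow

Fix $y\in[-1,1]^n$, let $\beta=4\Lambda/\lambda$, and define

$$\Psi(x)=L_\beta(x)+\frac\lambda2\|x-y\|^2 .$$

*Lemma 4:* One can cheaply find $x\in[-1,1]^n$ with $L(x)\le\lambda$ and $|\nabla\Psi(x)|_1\le6\eta$.

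*Proof:* Start at $x=0$, where $\Psi\le\lambda$. Corollary 1 gives a vector $G$ with $|G-\nabla\Psi(x)|_1\le2\eta$. Stop if $|G|_1\le4\eta$. Otherwise, subtract $\frac\eta{2\beta}\operatorname{sign}(G)$ from $x$ and clip the result.

In the latter case, $\operatorname{sign}(G)\cdot\nabla\Psi\ge2\eta$. By Lemma 2, $\Psi$ decreases by at least $\eta^2/(2\beta)$. So there are at most $2\beta/\eta^2$ steps, and $L\le\Psi\le\lambda$ throughout. □

For this $x$, define the known vectors

$$a=\frac\lambda n(y-x)_+,\qquad b=\frac\lambda n(x-y)_+,\qquad d_u=\max\{o_u+b_u,\;o'_u+a_u\}+\frac\eta n .$$

Since $\nabla\Psi=(M\mathbf 1+b)-(M^{\mathsf T}\mathbf 1+a)$, we have

$$d\ge M\mathbf 1+b,\qquad d\ge M^{\mathsf T}\mathbf 1+a,\qquad |d-M\mathbf 1-b|_1\le9\eta. \tag{4}$$

Also, $|d|_1=O(1)$, and $|a|_1$ and $|b|_1$ differ by at most $6\eta$. Put $D=\operatorname{diag}(d)$, $P=D^{-1}M$, and $\ell=\lceil1/\eta\rceil$. Define

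$$F=\operatorname{diag}(a)\sum_{j=0}^{\ell-1}P^jD^{-1}\operatorname{diag}(b),\qquad W=\mathrm{Id}-\frac n{4\lambda}\big(\operatorname{diag}(a+b)-F-F^{\mathsf T}\big).$$

*Lemma 5:* The matrix $W$ is symmetric and nonnegative, with row sums at most one. Moreover, the following hold.

a) $\frac1n|Ws-s|_1\le(L(s)+O(\eta))/\lambda$ for every $s\in[-1,1]^n$.

b) $\|Wh\|^2\le\|h\|^2-\frac1{4\lambda}\sum F_{uv}(h_u-h_v)^2$ for every $h$.

c) $\sum F_{uv}(y_u-y_v)^2\ge\lambda\|y-x\|^3-O(\eta)$.

*Proof:* Place particles of total mass $a_u$ at each $u$. A particle at $u$ moves to $v$ with probability $M_{uv}/d_u$, is absorbed with probability $b_u/d_u$, and is lost otherwise. Discard it once it has made $\ell$ moves. Then $F_{uv}$ is the mass that starts at $u$ and is absorbed at $v$.

By induction on time and the second inequality in (4), the total mass of visits to $u$ is at most $d_u$. Hence $F\mathbf 1\le a$ and $F^{\mathsf T}\mathbf 1\le b$, and the traffic on an arc $(u,v)$ is at most $M_{uv}$. The triangle inequality along paths gives

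$$\sum F_{uv}|s_u-s_v|\le L(s). \tag{5}$$

The lost mass is at most $9\eta$, and the discarded mass is at most $1/\ell$. Thus $r=a+b-F\mathbf 1-F^{\mathsf T}\mathbf 1$ is nonnegative, with $|r|_1=O(\eta)$.

Now $\mathrm{Id}-W$ is $n/(4\lambda)$ times the sum of $\operatorname{diag}(r)$ and the Laplacian whose quadratic form is $\sum F_{uv}(h_u-h_v)^2$. This gives the row sums and, with (5), part a).

Since $a_u+b_u\le2\lambda/n$, the diagonal of $W$ is at least $1/2$. So $W$ is nonnegative and diagonally dominant, and its eigenvalues lie in $[0,1]$. Hence $\|Wh\|^2\le\frac1nh\cdot Wh$, which gives b).

For c), put $\Delta=\|y-x\|\le2$. We have $a-b=\frac\lambda n(y-x)=\nabla L_\beta-\nabla\Psi$. By Lemma 2 c),

$$\sum F_{uv}(y_u-y_v)\ge(y-x)\cdot(a-b)+x\cdot(a-b)-O(\eta)\ge\lambda\Delta^2-O(\eta).$$

Also, $\sum F_{uv}\le|a|_1\le\lambda\Delta$. Apply $t^2\ge2\Delta t-\Delta^2$ to each $t=y_u-y_v$. □

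### D. Sources and Guards

A *source* is a randomized procedure with fixed stored data. Each *run* begins with a fresh standard Gaussian $g\in\mathbb R^n$ and produces a vector $Y$, possibly with auxiliary coordinates. We require that

$$\mathbb E[Y\mid g]=Tg,\qquad \mathbb E\exp(\theta\cdot Y)\le\exp\big(\mathbb E(\theta\cdot Y)^2\big)\quad\text{for all }\theta. \tag{6}$$

The fixed matrix $T$ is the *gain*. The algorithm need not know it.

The vector $Y=g$ is a source. Property (6) survives a fixed linear map. By (3), it also survives appending the answer of a stored multiplier called on a linear function of $Y$. Indeed, the new noise raises the exponent by at most $\nu(\theta)$ and the variance by at least $\nu(\theta)$.

Write $\operatorname{sd}$ for the standard deviation over a run. By (6), a linear form in $Y$ exceeds $t$ times its sd in absolute value with probability at most $2e^{-t^2/4}$. Its fourth moment is therefore $O(\operatorname{sd}^4)$. By a median of means, $O(\Lambda/\iota^2)$ runs estimate its sd within a factor $1\pm\iota$.

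For $0<\iota\le V$, a *$(V,\iota)$-guard* uses such trial runs to choose a set of coordinates, which are set to zero at this point of all later runs. It deletes every coordinate with sd above $V+2\iota$, and none with sd below $V+\iota$. Once chosen, a guard is a fixed linear map.

Suppose that $Y^*$ is a centered vector, defined on the same run, whose coordinates have sd at most $V$. For weights $\pi_u\ge0$, let $\mathcal E=\sum_u\pi_u\mathbb E(Y_u-Y_u^*)^2$. A deleted coordinate has mean square error at least $\iota^2$ before deletion and at most $V^2$ afterward. Hence

$$\pi(\text{deleted set})\le\mathcal E/\iota^2,\qquad \mathcal E_{\rm after}\le(V/\iota)^2\mathcal E. \tag{7}$$

*Lemma 6:* Let $Y\in\mathbb R^n$ be a source with cheap runs, gain $T$, and all sd's at most $V\in[1,2]$. Let $h$ be a fixed, possibly unknown, vector. By appending $2\ell$ calls and some linear maps, one can cheaply build a source $Y'$ with gain $\hat WT$ and all sd's at most $V+\eta$. With probability at least $1-\eta$ over the construction, both of the following hold.

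a) $\mathbb E\|Y'-WY\|^2\le\eta^2$.

b) Some matrix $W'$ satisfies $0\le W'\le W$, $\sum(W-W')_{uv}\le\eta n$, and $\|(\hat W-W')h\|\le\eta\|h\|$.

*Proof:* We first approximate $FY$. Set $Z_0=0$. For $j=0,\dots,\ell-1$, build and store a new multiplier, and put

$$Z_{j+1}=\Pi_{j+1}D^{-1}\big(\hat M_jZ_j+e_j+\operatorname{diag}(b)Y\big), \tag{8}$$

where $\Pi_{j+1}$ is a $(2,2)$-guard. In every run, $Z_j$ is independent of multiplier $j$. Its sd's are at most six, so its entries are $O(\sqrt\Lambda)$ except with negligible probability. Thus Lemma 3 applies.

Write $|t|_d^2=\sum d_ut_u^2$. From (4) and Jensen's inequality, $|Pt|_d\le|t|_d$. From (2)–(4) and $d_u\ge\eta/n$, for fixed $t$,

$$\mathbb E|D^{-1}(\hat M_j-M)t|_d^2\le\frac{\delta^2}\eta|t|_d^2,\qquad \mathbb E|D^{-1}e_j|_d^2\le\frac{4\delta^2}\eta. \tag{9}$$

Let $Z_j^*$ obey (8) with $M$ in place of $\hat M_j$, without noise or guards. Then $\operatorname{diag}(a)Z_\ell^*=FY$. By (4), all sd's of $Z_j^*$ are at most two.

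Consider the root mean square of $|Z_j-Z_j^*|_d$, over both construction and run. By (9), it grows by $O(\delta/\sqrt\eta)$ in each step before the guard. By (7), the guard does not increase it. So it stays $O(\ell\delta/\sqrt\eta)$, and each guard deletes expected $d$-weight $O(\ell^2\delta^2/\eta)$.

Next, drop the noise from (8), keep the guards, and multiply the final vector by $\operatorname{diag}(a)$. Call the resulting linear map $\hat F$. Define $F'$ in the same way, with $M$ in place of each $\hat M_j$.

The matrix $F'$ describes the particles of Lemma 5, except that a particle is killed if after $i$ moves it occupies a coordinate deleted by $\Pi_{\ell-i}$. Hence $0\le F'\le F$, and $\sum(F-F')_{uv}$ is at most the total deleted $d$-weight.

On input $h$, the iterates for $F'$ have $d$-norm at most $2\ell\|h\|$. Let $\epsilon_j$ be their root mean square $d$-distance from the iterates for $\hat F$. By (9),

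$$\epsilon_{j+1}\le\epsilon_j+\frac\delta{\sqrt\eta}\big(\epsilon_j+2\ell\|h\|\big).$$

For $\delta\le\sqrt\eta/\ell$, this gives $\epsilon_\ell=O(\ell^2\delta/\sqrt\eta)\|h\|$. All these estimates transfer to the norm $\|\cdot\|$, because $a\le d$ and $a_u\le2\lambda/n$ imply

$$\Big\|\frac n{4\lambda}\operatorname{diag}(a)t\Big\|^2\le\frac{|t|_d^2}\lambda .$$

Approximate $F^{\mathsf T}Y$ in the same way, exchanging $a$ with $b$ and $M$ with $M^{\mathsf T}$. Combine the two results by the formula for $W$. Finally, apply a $(V,\eta/2)$-guard, and use (7) with uniform weights and $Y^*=WY$.

Let $\hat W$ be the noiseless linear map of this whole construction. Let $W'$ be the same map with exact matrices in place of the multipliers. Then $0\le W'\le W$. Each of the three errors in a) and b), divided by its allowed bound, has expectation at most $\delta$ times a moderate number that does not depend on $\delta$. Choose $\delta$ small enough and apply Markov's inequality. □

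### E. Finding a Spread Vector

Fig. 1 shows the algorithm. Its parameters are

$$R=\lceil\log_2(5\sqrt n)\rceil,\qquad \varphi=c_1\Lambda^{-2},\qquad m_0=\lceil C_3\Lambda^5\rceil,\qquad \eta=c_4\lambda\Lambda^{-7}.$$

The constants $c_1,C_2,C_3,c_4,c_5$ are chosen in this order. Lowercase constants are sufficiently small, and uppercase ones are sufficiently large.

```
Spread(f, λ)
  Y ← g;
  repeat R times                                    // a phase
    while a factor-2 estimate of E var(Y) exceeds φ
      if this phase has had m0 mixing steps, then fail;
      among O(Λ) runs of Y, take an output with var ≥ φ/4;
      y ← that output divided by C2·√Λ;
      compute x from y by Lemma 4;
      if ||x − y||² ≤ var(y)/4, then return x;
      replace Y by the source Y' of Lemma 6;        // a mixing step
    subtract from Y its mean coordinate;
    apply a (1/4, 1/8)-guard, and multiply Y by 2;
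  fail;
```
*Fig. 1. The search for a spread vector.*

*Proposition 1:* Spread is cheap. Up to negligible probability, any returned $x$ satisfies

$$x\in[-1,1]^n,\qquad L(x)\le\lambda,\qquad \operatorname{var}(x)=\Omega(\Lambda^{-3}).$$

If some $s\in[-1,1]^n$ has $\bar s=0$, $\|s\|\ge1/2$, and $L(s)\le c_5\lambda\Lambda^{-7}$, then Spread fails with probability at most $1/2$.

*Proof:* A run of the source makes at most $2\ell Rm_0$ calls. It does not repeat the trial runs that selected its stored data. There are moderately many runs in total, so Spread is cheap.

All sd's are at most one between phases, and at most $1+m_0\eta\le2$ within a phase. Inside the while loop, $\mathbb E\operatorname{var}(Y)\ge\varphi/2$. The fourth moment bound and the Paley–Zygmund inequality show that a run has $\operatorname{var}\ge\varphi/4$ with constant probability. By the tail bound, except with negligible probability, the chosen $y$ exists and satisfies

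$$y\in[-1,1]^n,\qquad \operatorname{var}(y)=\Omega(\Lambda^{-3}),\qquad (y_u-y_v)^2\le\mathbb E(Y_u-Y_v)^2\ \text{ for all }u,v. \tag{10}$$

If $x$ is returned, the triangle inequality gives $\operatorname{var}(x)\ge\operatorname{var}(y)/4$. Together with Lemma 4, this proves the claim about returned vectors.

Now suppose that $s$ exists. In each mixing step, apply Lemma 6 with $h=Ts$, where $T$ is the current gain. All these applications succeed with probability at least $1-Rm_0\eta\ge3/4$. We show that Spread cannot then fail.

*Every phase ends.* In a mixing step, $\|y-x\|^3=\Omega(\Lambda^{-5})$. By (10) and Lemmas 5 b), 5 c), and 6 a),

$$\mathbb E\|Y'\|^2\le\mathbb E\|Y\|^2-\tfrac14\|y-x\|^3+O(\eta/\lambda)<\mathbb E\|Y\|^2-1/m_0 .$$

A phase starts with $\mathbb E\|Y\|^2\le1$, so it has fewer than $m_0$ mixing steps.

*Not all $R$ phases can be completed.* Suppose that they are. Each $W'$ is nonnegative, with row and column sums at most one. It is therefore a contraction in the 1-, 2-, and maximum norms. By Lemmas 5 a) and 6 b),

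$$\tfrac1n|W's-s|_1\le\zeta:=(c_5+O(c_4))\Lambda^{-7}.$$

The product $U$ of these matrices over one phase thus satisfies $\frac1n|Us-s|_1\le m_0\zeta$. Since $\|Us-s\|_\infty\le2$, we get $\|Us-s\|\le\sqrt{2m_0\zeta}$.

Centering is a contraction in $\|\cdot\|$ and fixes $s$. At the end of a phase, $\mathbb E\operatorname{var}(Y)\le2\varphi$, so the guard deletes at most $15\varphi n$ coordinates. It is a contraction that moves $s$ by at most $4\sqrt\varphi$.

By Lemma 6 b), replacing each $W'$ by $\hat W$ adds a total error of at most $(1+\eta)^{Rm_0}-1\le2Rm_0\eta$. The final gain $T$ therefore satisfies

$$\|2^{-R}Ts-s\|\le R\big(\sqrt{2m_0\zeta}+4\sqrt\varphi\big)+2Rm_0\eta\le\tfrac14 .$$

The last inequality uses $R=O(\Lambda)$ and the choice of constants. Hence $\|Ts\|\ge2^R/4>\sqrt n$.

On the other hand, (6) gives $\sum_vT_{uv}^2\le\mathbb EY_u^2\le1$ for every $u$. By Cauchy–Schwarz, $\|Ts\|\le\sqrt n$, which is a contradiction. □

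### F. Proof of Theorem 2

*Splitting a set.* For $U\subseteq[n]$ with $|U|\ge2$, let $f_U=\mathbb E[f\mid z_U]$. Its weights are the $w(H)$ with $H\subseteq U$. Filling the other bits at random gives a noisy evaluation of $f_U$. Denote its cost function by $L_U$ and its optimum by $\mathrm{OPT}_U$.

Map the positions of an optimal ordering of $U$ affinely onto $[-1,1]$. This gives $s$ with $\bar s=0$, $\|s\|^2\ge1/3$, and $L_U(s)\le4\,\mathrm{OPT}_U/|U|$.

Put $\varepsilon_0=\varepsilon\Lambda^{-7}$. Run Spread on $f_U$ for $\lambda=\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\ldots$ up to one, with $O(\Lambda)$ attempts for each value. Keep the first vector returned. If there is none, take any 0–1 vector with $\lfloor|U|/2\rfloor$ ones. By Proposition 1, up to negligible probability,

$$\operatorname{var}(x)\ge v:=\Omega(\Lambda^{-3}),\qquad L_U(x)=O\big(\Lambda^7\mathrm{OPT}_U/|U|+\varepsilon_0\big).$$

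For $t\in[-1,1]$, let $S_t=\{u:x_u>t\}$, and let $b(t)$ be the fraction of $U$ on the smaller side. Averaging over pairs of genes gives

$$\operatorname{var}(x)\le\operatorname{avg}_{u,u'}|x_u-x_{u'}|\le2\int b(t)\,dt .$$

Thus the thresholds with $b(t)\ge v/8$ have measure at least $v/2$. Choose one of them uniformly. Since $\int L_U(\mathbf 1_{S_t})\,dt=L_U(x)$, the expected weight of the sets cut is at most $2L_U(x)/v$.

*Recursion.* Start from $[n]$. Place one side of each split before the other, and continue until each part is a singleton or has size at most $\varepsilon n$. Order each final part arbitrarily. The depth is $O(\Lambda^4)$, and at most $1/\varepsilon$ sets are split at each depth. The whole procedure is therefore cheap.

A set $H$ first cut inside $U$ has defining length at most $|U|$. A set that is never cut has defining length at most $\varepsilon n$. The sets $U$ at one depth are disjoint, so their optima sum to at most $\mathrm{OPT}$. Consequently,

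$$\mathbb EL(\sigma)\le\varepsilon n+O(\Lambda^4)\,O(\Lambda^3)\big(\Lambda^7\mathrm{OPT}+\varepsilon_0n\big)=O(\Lambda^{14})\,\mathrm{OPT}+O(\varepsilon n).$$

Markov's inequality and a constant rescaling of $\varepsilon$ prove the theorem when $|f|\le1$.

*Normalized functions.* Let $\tilde f$ be $f$ clipped to $[-\tau,\tau]$, and let $\tilde L$ be its cost function. Then $\mathbb E(f-\tilde f)^2\le\tau^{-2}$. By Parseval's identity, on every ordering,

$$L\le2\tilde L+2n/\tau^2,\qquad \tilde L\le2L+2n/\tau^2 .$$

Apply the bounded case to $\tilde f/\tau$ with accuracy $\varepsilon/(4\tau^2)$, and let $\alpha'\ge1$ be its ratio. The output has cost at most

$$4\alpha'\mathrm{OPT}+\varepsilon n/2+6\alpha'n/\tau^2 .$$

For $\tau^2=C\Lambda^{14}/\varepsilon$, we have $\alpha'=O((\Lambda+\ln C)^{14})$. A large constant $C$ makes the last term at most $\varepsilon n/2$. □

## V. A Logarithmic Approximation Ratio

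Let $\mathcal P$ be the polytope of metrics $d$ on $[n]$ with $1\le d(u,v)\le n$ for $u\ne v$ and

$$\sum_{v\in S}d(u,v)\ge\frac{|S|^2-1}4\qquad\text{whenever }u\in S .$$

It contains the metric $|\sigma(u)-\sigma(v)|$ of every ordering, and its constraints can be checked by sorting. Let $u_H$ be the gene of smallest index in $H$, and define the convex function

$$\Phi(d)=\sum_Hw(H)\max_{v\in H}d(u_H,v).$$

Then $\min_{\mathcal P}\Phi\le\mathrm{OPT}$.

*Lemma 7:* For normalized $f$, a metric $d\in\mathcal P$ with $\Phi(d)\le\mathrm{OPT}+O(\varepsilon)$ can be found with probability $0.9$ in time polynomial in $n/\varepsilon$.

*Proof:* Let $z,z'$ be uniform strings that agree on $S$ and are independent elsewhere. Then [22]

$$C(S):=\sum_{H\subseteq S}\hat f(H)^2=\mathbb Ef(z)f(z').$$

The product has variance at most one, so $C(S)$ can be estimated to any inverse polynomial accuracy.

Given $d$ and $u$, sort the genes of index greater than $u$ by their distance from $u$, as $v_1,v_2,\ldots$. Put $S_i=\{v_1,\dots,v_i\}$ and

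$$G_{uv_i}=C(S_i\cup\{u\})-C(S_i)-C(S_{i-1}\cup\{u\})+C(S_{i-1}).$$

This is the weight of the sets $H$ with $u_H=u$ whose last member in the list is $v_i$. Thus $\Phi(d')\ge\sum G_{uv}d'(u,v)$ for all $d'\in\mathcal P$, with equality at $d'=d$. So $G$ is a subgradient, and its entries sum to at most one.

Estimate each entry within $\varepsilon/n^3$. This changes the subgradient inequality by at most $\varepsilon$ on $\mathcal P$. The Euclidean diameter of $\mathcal P$ is at most $n^2$. Hence $O(n^4/\varepsilon^2)$ steps of projected subgradient descent give an average iterate with the claimed value. The projections are computed by the ellipsoid method. □

*Proof of Theorem 3:* We round $d$ as in [23]. Choose a uniform priority order on the genes and a uniform $\theta\in[1,2)$. At level $i=\lceil\log_2n\rceil,\dots,0$, the *center* of a gene is the first gene in priority within distance $\theta2^i$ of it. Sort the genes lexicographically by their centers, starting from the top level, where all centers coincide.

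The constraints of $\mathcal P$ imply that a ball of radius $r\ge1$ has at most $4r$ genes. So the genes that share their centers at all levels from $i$ upward occupy an interval of at most $2^{i+3}$ positions. The defining length of $H$ is therefore at most

$$8+\sum_i2^{i+4}\,[\,H\text{ has two different centers at level }i\,].$$

Let $|H|\ge2$, $u=u_H$, and $r=\max_{v\in H}d(u,v)\ge1$. Let $c$ be the first gene in priority within distance $\theta2^i+r$ of $u$. If $H$ has two centers at level $i$, then $|\theta2^i-d(c,u)|\le r$.

If $c$ is the $j$th closest gene to $u$, it must also precede the $j-1$ closer ones. This has probability $1/j$, independently of $\theta$. For fixed $c$,

$$\sum_i2^i\Pr\big[|\theta2^i-d(c,u)|\le r\big]\le2r .$$

The expected defining length is thus at most $8+32r\sum_{j\le n}1/j=O(r\log n)$. Hence $\mathbb EL(\sigma)=O(\log n)\,\Phi(d)$. Lemma 7, Markov's inequality, and a rescaling of $\varepsilon$ finish the proof. □

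## VI. Remarks on the Objective

*Crossover.* Let two independent uniform parents $z,z'$ exchange the bits in $S$ to produce children $c,c'$. Expanding in the Walsh basis gives the known identity [11]

$$\mathbb E\big(f(z)+f(z')-f(c)-f(c')\big)^2=4L(\mathbf 1_S).$$

Averaged over the $n-1$ cut points of an ordering $\sigma$, this equals $4L(\sigma)/(n-1)$. Minimizing the cost thus minimizes the mean squared change in total fitness under one-point crossover of random parents.

*Bounded functions.* Suppose that $f$ is $k$-bounded, with known mean and variance. By Bonami's inequality [27], $(f-\mathbb Ef)/\sqrt{3^k\operatorname{Var}f}$ is normalized. For constant $k$ and $\varepsilon$, Theorem 2 therefore attains its ratio with additive error $\varepsilon n\operatorname{Var}f$, using $n\log^{O(1)}n$ evaluations. In comparison, discovering the linkage graph can require $\Omega(n^{k-\delta})$ evaluations, for any fixed $\delta>0$ [1].

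*The additive term.* Some such term is needed. Let $f$ be the indicator of a random pattern on $\lfloor\sqrt n\rfloor$ random bits. With high probability, $2^{o(\sqrt n)}$ evaluations all return zero. An ordering chosen without knowledge of those bits misses $\mathrm{OPT}$ by a factor $\Omega(\sqrt n)$.

## VII. Discussion and Future Work

Up to a polylogarithmic ratio and an additive error $\varepsilon n$ with constant $\varepsilon$, a good gene ordering can be learned at nearly linear cost, however complicated the linkage graph is. This supports the proposal in [1] to use group perturbations, since local algorithms provably cannot do the same.

The results are asymptotic. The exponents in Theorem 2 are large and have not been optimized. When $\varepsilon$ is polynomially small, the number of evaluations is polynomial but no longer nearly linear. The theorems concern the quality of an encoding and do not bound the optimization time of a genetic algorithm that uses it.

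It remains open whether ratio $O(\log n)$ is possible with nearly linearly many evaluations. It is also open whether polynomially many evaluations, with unlimited computation, can give a constant ratio.

## Appendix

*Proof of Lemma 3:* By scaling the arguments and $\delta$, we may assume that the bound on arguments is one. Write $m_u(y)=\sum_vM_{uv}y_v^2$.

*Step 1: A random matrix whose squared entries have mean close to $M$.* Let $A=\beta+\ln(8n^2/\delta)$. A *setting* consists of the following random choices.

1. Choose $\ln t$ and $\ln t'$ independently and uniformly from $[-A,A]$, and put $r_u=tp_u+t'q_u$.
2. Independently for each $u$, put $u$ in $I$ with probability $(1-e^{-r_u})/2$, in $J$ with the same probability, and in neither otherwise.
3. Choose a uniform string $\xi$.

Let $\kappa_u=tp_u/(e^{r_u}-1)$ and $\kappa'_u=t'q_u/(e^{r_u}-1)$. Both lie in $(0,1]$. For $u\in I$ and $v\in J$, define

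$$B_{uv}=4A\sqrt{\kappa_u\kappa'_v}\sum_{H:\,H\cap(I\cup J)=\{u,v\}}\hat f(H)\,\psi_{H\setminus\{u\}}(\xi).$$

The other entries of $B$ are zero. Distinct entries of a row are orthogonal as functions of $\xi$.

Given $t,t'$ and distinct $u,v\in H$, the probability that $H\cap I=\{u\}$ and $H\cap J=\{v\}$ is

$$\tfrac14(e^{r_u}-1)(e^{r_v}-1)\,e^{-tp(H)-t'q(H)}.$$

Therefore, for $u\ne v$,

$$\tilde M_{uv}:=\mathbb EB_{uv}^2=\sum_{H\supseteq\{u,v\}}w(H)\,p_uq_v\int_{e^{-A}}^{e^A}e^{-tp(H)}dt\int_{e^{-A}}^{e^A}e^{-t'q(H)}dt' .$$

Both $p(H)$ and $q(H)$ lie in $[e^{-\beta},ne^\beta]$. Each integral thus misses at most a fraction $2ne^{\beta-A}$ of its value over $(0,\infty)$. Hence

$$\Big(1-\frac\delta{2n}\Big)M\le\tilde M\le M,\qquad \mathbb E\big[(B\mathbf 1)_u(By)_u\big]=(\tilde My)_u,\qquad \mathbb E(By)_u^2\le m_u(y). \tag{11}$$

*Step 2: Sampling $By$ with one evaluation.* Let $k=\lceil C\Lambda\rceil$ for a large constant $C$. For $i=\pm1,\dots,\pm k$, put

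$$h_i=\frac i{2k},\qquad \gamma_i=\frac{2k(-1)^{i+1}(k!)^2}{i\,(k-i)!\,(k+i)!}.$$

These are the central difference weights, obtained by differentiating the Lagrange interpolation formula at zero. For $0\le j\le2k$, the sum $\sum_i\gamma_ih_i^j$ is one if $j=1$ and zero otherwise. For $j>2k$, its absolute value is at most $\Gamma4^{-k}$, where $\Gamma=\sum|\gamma_i|\le4k^2$.

Fix a setting and $y\in[-1,1]^n$. Choose $i$ with probability $|\gamma_i|/\Gamma$. Draw a string $z$ with independent bits, which equals $\xi$ outside $I\cup J$, is uniform on $I$, and has mean $h_i\sqrt{\kappa'_v}\,y_v\xi_v$ at each $v\in J$. A *sample* is the vector $X$ with

$$X_u=4A\Gamma\operatorname{sign}(\gamma_i)\sqrt{\kappa_u}\,f(z)z_u\qquad(u\in I)$$

and zeros elsewhere. Here $f(z)$ stands for the value returned by the evaluation. For $u\in I$, the Walsh expansion gives

$$\mathbb EX_u=4A\sqrt{\kappa_u}\sum_{H\cap I=\{u\}}\hat f(H)\psi_{H\setminus\{u\}}(\xi)\Big(\sum_i\gamma_ih_i^{|H\cap J|}\Big)\prod_{v\in H\cap J}\sqrt{\kappa'_v}\,y_v .$$

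Thus $\mathbb EX=By+\rho(y)$, where $\rho(y)$ collects the terms with $|H\cap J|>2k$. If $y$ is independent of the setting, orthogonality over $\xi$ gives

$$\mathbb E\rho_u(y)^2\le(4A\Gamma4^{-k})^2, \tag{12}$$

which is negligible.

Moreover, $|\theta\cdot X|\le4A\Gamma\,|\sum_{u\in I}\theta_u\sqrt{\kappa_u}z_u|$, and the signs in this sum are independent and uniform. So there is a known $K=O(A\Gamma)$ such that, for every setting, $|X_u|\le K$ and

$$\mathbb E\exp\big(\theta\cdot(X-\mathbb EX)\big)\le\exp\Big(\tfrac12K^2\sum_u\theta_u^2\Big). \tag{13}$$

*Step 3: Building the multiplier.* Put $K_1=CK\sqrt\Lambda$ and $\tau_j=K_12^{-j/2}$. Let $N=2^{j_0}$ be the least power of two with

$$N/(j_0+1)\ge192K_1^2n/\delta^2 .$$

For each level $j=0,\dots,j_0$, draw $N/2^j$ independent settings. For each of them, take $2^j$ samples with argument $\mathbf 1$. Their conditional mean is $\mu=B\mathbf 1+\rho(\mathbf 1)$. This uses $(j_0+1)N$ evaluations in one round, so it is cheap.

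By (13), the average of the first $2^i$ samples is within $\tau_i$ of $\mu$ in every coordinate, except with negligible probability. In the ideal multiplier, it is clipped to that range. Let $b^{(i)}$ be this average with all entries of absolute value at most $2\tau_i$ set to zero, and let $b^{(-1)}=0$. Then

$$|b^{(i)}_u-\mu_u|\le3\tau_i,\qquad |b^{(i)}_u|\le2|\mu_u| .$$

For a setting of level $j$, store the setting and $c=b^{(j)}-b^{(j-1)}$. We have $|c_u|\le\min\{8\tau_j,4|\mu_u|\}$. With sums over all stored settings, each with its own $j$, $c$, and $B$, define

$$\hat M=\sum\frac{2^j}N\operatorname{diag}(c)B,\qquad \nu_u^2=\frac{\delta^2}{2n^2}+\frac{K^2}{N^2}\sum2^jc_u^2 .$$

The expectations telescope over the levels, so $\mathbb E(\hat My)_u=\mathbb E[b_u^{(j_0)}(By)_u]$. By (11), (12), and Cauchy–Schwarz,

$$\big|\mathbb E(\hat My)_u-(My)_u\big|\le\Big(4\tau_{j_0}+\frac\delta{2n}\Big)\sqrt{m_u(y)} .$$

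By independence of the settings,

$$\operatorname{Var}(\hat My)_u\le\sum_{j=0}^{j_0}\frac{2^j}N\,64\tau_j^2\,m_u(y)=\frac{64(j_0+1)K_1^2}N\,m_u(y).$$

The choice of $N$ now gives the first inequality of (2). The second follows from $\mathbb Ec_u^2\le16\,\mathbb E\mu_u^2\le16(2(M\mathbf 1)_u+1/n)$.

*Step 4: Answering a call.* For each stored setting of level $j$, take $2^j$ fresh samples $X$ with argument $y$. Return the sum of $N^{-1}\operatorname{diag}(c)X$ over all these samples, plus an independent centered Gaussian vector with covariance $\operatorname{diag}(\nu_u^2)$.

The conditional mean of the answer is

$$\hat My+\sum\frac{2^j}N\operatorname{diag}(c)\rho(y).$$

The ideal multiplier subtracts the second term. If $y$ is independent of the multiplier, (12) shows that the expected size of this term is negligible, even after division by $\nu_u\ge\delta/(2n)$. Such a shift of the Gaussian part has negligible total variation distance, which gives the coupling.

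By (13), the centered sampling noise has moment generating function at most $\exp(\nu(\theta)/2)$, and so its variance in direction $\theta$ is at most $\nu(\theta)$. The Gaussian part attains both values exactly. This proves (3). On arguments outside $[-1,1]^n$, let the ideal multiplier return $\hat My$ plus the Gaussian part alone, which also satisfies (3). □
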